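# Solving semidefinite programs by linear and small semidefinite subproblems: nearly tight bounds for deterministic oracle methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods that start on the central path of a semidefinite program of order $n$ and learn about its linear constraints only by solving subproblems. A subproblem is any convex program over the primal or the dual affine space that is described by $M\ge n$ linear matrix inequalities of order at most $d$. It is solved exactly, and its Lagrange multiplier is returned. Put $\nu=n/(d\log M)$. We prove that $\Omega(\min\{\nu,\sqrt\nu\log\frac1\epsilon\})$ subproblems are needed to estimate the optimal value within a fraction $\epsilon\le1/5$ of the initial gap. We also give a path-following algorithm that uses $\mathcal O(\sqrt{n/d}\log\frac1\epsilon)$ subproblems with polynomially many blocks of order $d\ge2$, and a version that uses only linear programs. For $\epsilon\ge e^{-\sqrt\nu}$, both match the lower bound within a factor $\mathcal O(\sqrt{\log n})$.

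**Key words:** Semidefinite programming; Primal-dual transformation; Polyhedral approximation; Oracle complexity.

## 1. Introduction

From a point on the central path, a semidefinite program (SDP) of order $n$ can be solved in $\mathcal O(\sqrt n\log\frac1\epsilon)$ Newton steps. Sturm and Zhang [21] derived this bound for the Nesterov–Todd direction [16] from a symmetric primal-dual transformation, with an analysis close to that of linear programming (LP). It is natural to ask whether LP itself would make a better iteration than a Newton step. A linear program can approximate the least squares problem behind that step [4], and it can also impose inequalities. Several methods do replace the semidefinite cone by a sequence of polyhedral, second-order or block diagonal cones, each chosen from the preceding solutions; see Ahmadi and Hall [1] and Kirschner and de Klerk [13].

The limits of a *single* approximation have been studied through extension complexity, by Braun, Fiorini, Pokutta and Steurer [6], Fawzi [11], and Song and Parrilo [19]. In particular, Fawzi shows that a constant factor polyhedral approximation of the semidefinite matrices of trace one needs $\exp(\Omega(\sqrt n))$ inequalities. Such results leave open the possibility that a few adaptively chosen linear programs of polynomial size suffice. Iteration bounds such as [3, 23] concern particular step rules or central paths, and oracle bounds such as [10] concern matrix-vector products. We know of no published lower bound that allows an arbitrary linear program in each iteration.

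This paper treats deterministic methods that start on the central path and see the constraints only through the solutions and multipliers of their subproblems. A subproblem may contain $M\ge n$ matrix inequalities of order at most $d$, together with any number of equations and auxiliary variables. The method need not follow a path or remain feasible, and its other computations are free. With $\nu=n/(d\log M)$ and $e^{-\sqrt\nu}\le\epsilon\le1/5$, we show that it needs

$$\Omega\Big(\sqrt{\frac{n}{d\log M}}\,\log\frac1\epsilon\Big)$$

subproblems (Theorem 4.1). In this model and range of accuracy, the short step algorithm of [21] is thus optimal within a factor $\mathcal O(\sqrt{\log n})$, even against methods that solve a linear or second-order cone program of polynomial size in every iteration. Linear programs with $2^{n^{1-\delta}}$ inequalities still require $\Omega(n^{\delta/2})$ iterations.

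Larger subproblems do help, by almost exactly the amount that this bound allows. Polynomially many blocks of order $2\le d\le n$ give $\mathcal O(\sqrt{n/d}\log\frac1\epsilon)$ iterations (Theorem 5.1). Linear programs with $M$ inequalities, for $M$ between a fixed power of $n$ and $2^n$, give $\mathcal O(\sqrt{n\log n/\log M}\log\frac1\epsilon)$ iterations (Theorem 5.2).

The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [15]. The oracle keeps two positive definite matrices that support conflicting optimal values, and it applies the transformation of [21] to this pair. We show that either a small change in the pair permits an answer to the subproblem, or the subproblem yields a small factorization of a certain matrix. A Gaussian correlation inequality excludes the factorization.

Section 2 defines the model and Section 3 proves the factorization bound. Section 4 constructs the oracle, Section 5 analyzes the algorithms, and Section 6 discusses the scope of the results.

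**Notation and terminology.** We write $\mathcal S^p$ for the symmetric matrices of order $p$, and $\mathcal S=\mathcal S^n$ with $n\ge2$. The inner product is $X\bullet Y=\operatorname{tr}XY$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The positive and negative parts of $X=X_+-X_-$, like other scalar functions of $X$, are taken on the eigenvalues. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Semidefinite programming and conic subproblems

We use the following fact from [21, Lemma 2.1]. For $X,Z\succ0$ there is an invertible $L$ with

$$L^{-1}XL^{-\mathrm T}=L^{\mathrm T}ZL=V. \tag{1}$$

Multiplying $L$ by an orthogonal matrix makes $V$ diagonal. The eigenvalues of $V^2$ are those of $XZ$, and the transformation preserves inner products between primal and dual matrices.

Applying (1) at a central point and rescaling brings an SDP and its dual to the form

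$$\min\{\operatorname{tr}X\mid X\in I+\mathcal A^\perp,\ X\succeq0\},\qquad \min\{\operatorname{tr}Z\mid Z\in I+\mathcal A,\ Z\succeq0\}. \tag{2}$$

Here $\mathcal A\subseteq\mathcal S$ is the span of the constraint matrices. The duality gap of a feasible pair is

$$X\bullet Z=\operatorname{tr}X+\operatorname{tr}Z-n\ge0, \tag{3}$$

and it equals $n$ at the starting point $(I,I)$. Let $\operatorname{val}(\mathcal A)$ be the first optimal value in (2). A feasible pair with gap at most $\epsilon n$ determines it within $\epsilon n$.

**Definition 2.1.** *A $(d,M)$-function on $\mathcal S$ has the form $f(Y)=\inf\{b^{\mathrm T}\xi\mid(Y,\xi)\in\mathcal F\}$, where $\mathcal F$ is defined by linear equations and at most $M$ linear matrix inequalities of order at most $d$. The associated primal subproblem is to minimize $f$ over $\mathcal A^\perp$. An answer to it is a pair $(W,U)\in\mathcal A^\perp\times\mathcal A$ such that $f(W)$ is finite and*

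$$f(Y)+U\bullet Y\ge f(W)\quad\text{for all }Y\in\mathcal S. \tag{4}$$

*Dual subproblems are defined by interchanging $\mathcal A$ with $\mathcal A^\perp$ and $W$ with $U$.*

Thus $W$ is a minimizer and $U$ is a Lagrange multiplier. Replacing $W$ by another minimizer gives another answer.

Linear programs have $d=1$. Second-order cone and convex quadratic programs have $d=2$, with $M$ proportional to the total dimension of their cones. The Newton system $D_X+D_Z=R$ of [21] is, in the transformed space, the subproblem with $f(Y)=\frac12\|Y\|_F^2-R\bullet Y$.

**Definition 2.2.** *A $(d,M)$-method is a deterministic rule that chooses each subproblem, and finally its output, from $n$, $\epsilon$ and the preceding answers. It must work for every $\mathcal A$ and every choice among the valid answers. In particular, each subproblem that it poses must have an answer.*

If $\mathcal W$ and $\mathcal U$ are the spans of the matrices $W$ and $U$ received so far, then all these answers are valid for every subspace with

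$$\mathcal U\subseteq\mathcal A\subseteq\mathcal W^\perp.$$

We call such a subspace *consistent*. The next subproblem must have an answer for each consistent subspace.

## 3. Technical results

A finite matrix $S$ has a *$(d,M)$-factorization* if

$$S(a,b)=\sum_{j=0}^{M}A_j(a)\bullet B_j(b),$$

with positive semidefinite factors of order at most $d$. Multiplying rows by positive numbers preserves this property. The first lemma is the factorization principle of Yannakakis [24] and Gouveia, Parrilo and Thomas [12].

**Lemma 3.1.** *Let $\mathcal F$ be as in Definition 2.1. For finitely many points $z_a\in\mathcal F$ and affine functions $\ell_b$ that are nonnegative on $\mathcal F$, the matrix $\ell_b(z_a)$ has a $(d,M)$-factorization.*

**Proof:**
Pass to the affine hull of $\mathcal F$, and restrict each matrix inequality to the range of its value at a relative interior point. The resulting inequalities $A_j(z)\succeq0$ describe the same set and are strictly feasible. Semidefinite duality gives $\ell_b(z)=B_0(b)+\sum_{j\ge1}A_j(z)\bullet B_j(b)$, with a scalar $B_0(b)\ge0$ and $B_j(b)\succeq0$. □

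Let $\mathbb E_\rho$ denote expectation over standard Gaussian vectors $x,y\in\Re^p$ that are jointly Gaussian with $\mathbb E xy^{\mathrm T}=\rho I$. Inequality (5) below is a geometric mean counterpart of the correlation inequality of Chakrabarti and Regev [9]. Its proof uses the stochastic method developed in [14].

**Lemma 3.2.** *Let $g,h:\Re^p\to[0,1]$ be measurable and put $I_\rho=\mathbb E_\rho\,g(x)h(y)$. For $0<\eta\le1/4$,*

$$\sqrt{I_0I_{2\eta}}\ge I_\eta^{\,1+4\eta^2}.$$

**Proof:**
We first show that, for $0<\rho<1$,

$$\sqrt{I_\rho I_{-\rho}}\ge I_0^{(1+\rho^2)/(1-\rho^2)}. \tag{5}$$

By approximation we may assume that $g$ and $h$ are bounded away from zero. For a Brownian motion $B$ with nonsingular covariance $\Sigma$ and a bounded measurable $\varphi$, the formula of Boué and Dupuis [5] states that

$$\log\mathbb Ee^{\varphi(B_1)}=\sup_u\mathbb E\Big[\varphi\Big(B_1+\int_0^1u\,dt\Big)-\frac12\int_0^1u^{\mathrm T}\Sigma^{-1}u\,dt\Big].$$

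The supremum is over square integrable, progressively measurable drifts.

Choose drifts $u(B)$ and $v(B')$ that are $\delta/2$-optimal for $\log g$ and $\log h$, with $\Sigma=I$. Put $a=\delta-\log I_0$ and $e=\mathbb E\int(\|u\|^2+\|v\|^2)$. Since $g,h\le1$, we have $e\le2a$. Now let $B,B'$ have correlation $\rho$, and use the drift $(u,v)$ for the pair. This gives

$$\log I_\rho\ge-a+\frac e2-\frac{e-2\rho\,q(\rho)}{2(1-\rho^2)},\qquad q(\rho):=\mathbb E\int_0^1u(B)^{\mathrm T}v(B')\,dt.$$

The Wiener chaos expansion gives $q(\rho)=\sum_i\rho^i\langle u_i,v_i\rangle$, where $u_i,v_i$ are the components of degree $i$. Hence $|q(\rho)-q(-\rho)|\le\rho e$. Adding the bounds for $\rho$ and $-\rho$ yields

$$\log I_\rho+\log I_{-\rho}\ge-2a-\frac{2\rho^2e}{1-\rho^2}\ge-2a\,\frac{1+\rho^2}{1-\rho^2}.$$

Letting $\delta\to0$ proves (5).

Write $x=\sqrt\eta\,z+\sqrt{1-\eta}\,x'$ and $y=\sqrt\eta\,z+\sqrt{1-\eta}\,y'$, with $z$ a standard Gaussian vector independent of $(x',y')$. Put $\rho=\eta/(1-\eta)$. Correlations $-\rho,0,\rho$ between $x'$ and $y'$ give correlations $0,\eta,2\eta$ between $x$ and $y$. The exponent in (5) is at most $1+4\eta^2$. Apply (5) for fixed $z$, and average using the Cauchy–Schwarz and Jensen inequalities. □

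We now construct the perturbations that the oracle will use. Let $M\ge n$, and put

$$p=\lfloor n/4\rfloor,\qquad K^2=C_0\,d\log M,\qquad s=K\sqrt n.$$

**Lemma 3.3.** *There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. If $\mathcal L\subseteq\mathcal S^p$ is a subspace of dimension $\ell$ and $(\ell+1)K^2\le c_0n$, then there is a finite set $\mathcal H\subset\mathcal L^\perp$ such that:*

*(a) zero is a convex combination of the elements of $\mathcal H$ with all weights positive;*

*(b) $\|H_-\|\le e^{-7}/4$ and $\operatorname{tr}H_-\le2s$ for every $H\in\mathcal H$;*

*(c) for every affine function $\gamma$ that is nonnegative on $\mathcal H$ and has $\gamma(0)\le1$, the matrix*

$$S(H,H')=1+\gamma(H')+\frac{H\bullet H'}n,\qquad H,H'\in\mathcal H,$$

*has no $(d,M)$-factorization.*

**Proof:**
For small $c_0$, the hypothesis gives $p\ge200$, $200\ell\le p$, $4K^2\le p$ and $4K^2+203\le n$.

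*Construction.* Let $\Pi(x)$ be the orthogonal projection of $xx^{\mathrm T}-I$ on $\mathcal L$. For a standard Gaussian $x$ we have $\mathbb E\|\Pi(x)\|_F^2=2\ell$. The set

$$\mathcal G=\{x\mid\|x\|^2\le2p,\ \|\Pi(x)\|_F^2\le200\ell\}$$

therefore has probability at least $0.98$. Define

$$H(x)=\frac sp\big(xx^{\mathrm T}-I-\Pi(x)\big)\in\mathcal L^\perp.$$

Then

$$\frac{H(x)\bullet H(y)}n=\frac{K^2}{p^2}\Big((x^{\mathrm T}y)^2-\|x\|^2-\|y\|^2+p-\Pi(x)\bullet\Pi(y)\Big). \tag{6}$$

On $\mathcal G\times\mathcal G$, this differs from $K^2(x^{\mathrm T}y)^2/p^2$ by at most $4K^2/p\le1$.

Partition $\mathcal G$, up to a null set, into finitely many cells of positive measure. Let $\hat x$ be a fixed representative of the cell of $x$. Take the cells so small that replacing $x,y$ by $\hat x,\hat y$ changes (6) by at most 1, and that $\mathbb E[\hat x\hat x^{\mathrm T}\mid\mathcal G]\preceq2I$. Put $\bar H=\mathbb E[H(\hat x)\mid\mathcal G]$, and let $\mathcal H$ consist of $-\bar H$ and the matrices $H(\hat x)$.

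Property (a) is immediate. Each element of $\mathcal H$ is bounded below by $-(s/p)(I+E)$ for some $E\succeq0$ with $\|E\|_F^2\le200\ell$. This gives (b) for small $c_0$.

*Reduction to scalar factors.* Suppose that (c) fails for some $\gamma$. Since $\gamma(\bar H)=2\gamma(0)-\gamma(-\bar H)\le2$, the set $\mathcal G'$ of $y\in\mathcal G$ with $\gamma(H(\hat y))\le200$ has probability at least $0.97$. Regard $S$ as a function on $\mathcal G\times\mathcal G'$. There it is within 203 of $K^2(x^{\mathrm T}y)^2/p^2$, and it is at most $n$.

We rescale and round the factors, in the spirit of [7]. For each $j$, restrict to the span of the ranges of the matrices $A_j(x)$. Take a matrix of maximal determinant in their convex hull, and transform it to $I$ by a congruence. Apply the dual congruence to the $B_j(y)$. Maximality gives $\operatorname{tr}A_j(x)\le d$, and $S\le n$ gives $\operatorname{tr}B_j(y)\le n$.

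In the spectral decomposition of each $A_j(x)$, replace the eigenvectors by the nearest points of a $\zeta$-net of the unit sphere, with $\zeta=1/(2dn(M+1))$. This changes $S$ by at most 1. The result is a sum of $R=\lceil(M+1)(3/\zeta)^d\rceil$ nonnegative terms of rank at most one, each bounded by $2n$:

$$\tilde S(x,y)=2n\sum_{i=1}^Rg_i(x)h_i(y),\qquad0\le g_i,h_i\le1.$$

Extend $g_i$ and $h_i$ by zero outside $\mathcal G$ and $\mathcal G'$. Note that $\log(2nR)\le Cd\log M$, with $C$ independent of $C_0$.

*Three correlations.* Put $\eta=1/(4\sqrt{\log(2nR)})$ and $F(\rho)=\mathbb E_\rho\tilde S$. The terms with $I_\eta<1/(2nR)$ contribute at most 1 to $F(\eta)$. For each other term, Lemma 3.2 gives $I_\eta\le2\sqrt{I_0I_{2\eta}}$. By the Cauchy–Schwarz inequality,

$$F(\eta)\le1+2\sqrt{F(0)F(2\eta)}. \tag{7}$$

Let $\kappa=K\eta$, which is as large as we please if $C_0$ is large. Under $\mathbb E_\rho$, the variable $x^{\mathrm T}y/p$ has mean $\rho$ and variance at most $2/p$. Hence

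$$F(0)\le205,\qquad F(2\eta)\le4\kappa^2+205.$$

At correlation $\eta$, Chebyshev's inequality shows that $x^{\mathrm T}y/p\ge\eta/2$ with probability at least $1-2/\kappa^2$. With probability at least $1/2$, this holds together with $(x,y)\in\mathcal G\times\mathcal G'$. Thus $F(\eta)\ge\kappa^2/8-204$. The left side of (7) grows quadratically in $\kappa$ and the right side only linearly, a contradiction. □

## 4. The lower bound

### 4.1. Answering one subproblem

Given orthogonal subspaces $\mathcal W$ and $\mathcal U$, we call $P,Q\succ0$ *witnesses* if

$$P\perp\mathcal U,\qquad Q\perp\mathcal W,\qquad P\bullet Q=n.$$

The next lemma preserves witnesses through an exactly solved subproblem. The cost is charged to designated parts $\tilde P$ and $\tilde Q$ of them.

**Lemma 4.1.** *Let $\mathcal W,\mathcal U$ have dimension at most $k$, where $(2k+4)K^2\le c_0n$. Let $P,Q$ be witnesses, and suppose that*

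$$0\prec\tilde P\preceq P,\qquad0\prec\tilde Q\preceq Q,\qquad\log\det(\tilde P\tilde Q)\ge-6n.$$

*Consider a $(d,M)$-subproblem that has an answer for every consistent subspace. Then there are an answer $(W,U)$ for some consistent subspace, and matrices $\Delta P,\Delta Q$, such that:*

*(a) $P+\Delta P$ and $Q+\Delta Q$ are witnesses for $\mathcal W+\Re W$ and $\mathcal U+\Re U$;*

*(b) $\tilde P+\Delta P$ and $\tilde Q+\Delta Q$ are positive definite, and the log-determinant of their product is at least $\log\det(\tilde P\tilde Q)-16e^7s$.*

**Proof:**
By symmetry we may consider a primal subproblem, with function $f$. The statement is invariant under (1), so we may assume $\tilde P=\tilde Q=V=\operatorname{diag}(v_i)$. Then $\sum v_i^2\le n$ and $\sum\log v_i^2\ge-6n$. If $b$ of the $v_i$ are less than $e^{-7}$, it follows that $-6n\le-14b+n$, so $b\le n/2$. Choose two disjoint principal blocks of order $p$ on which $v_i\ge e^{-7}$.

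Let $(W_1,U_1)$ be an answer for $\mathcal A^\perp=\mathcal W+\Re P$, and write $W_1\in t_1P+\mathcal W$. If $t_1=0$, return this answer with $\Delta P=\Delta Q=0$. Otherwise we may assume $t_1>0$, replacing $f(Y)$ by $f(-Y)$ if necessary.

Apply Lemma 3.3 in each block, with $\mathcal L$ the compression of $\mathcal W+\mathcal U+\operatorname{span}\{P,Q,U_1\}$ to that block. Extend the resulting matrices by zeros. We obtain mutually orthogonal sets $\mathcal H_1,\mathcal H_2$, whose union $\mathcal H$ is orthogonal to $\mathcal W,\mathcal U,P,Q$ and $U_1$.

For $H\in\mathcal H$ and $0\le\theta\le2$, we have $V+\theta H\succeq V-2H_-$. The matrix $2V^{-1/2}H_-V^{-1/2}$ has norm at most $1/2$ and trace at most $4e^7s$. Therefore

$$V+\theta H\succ0,\qquad\log\det(V+\theta H)\ge\log\det V-8e^7s.$$

If $\Delta P$ and $\Delta Q$ are such multiples, taken from different blocks, then (b) holds and $(P+\Delta P)\bullet(Q+\Delta Q)=n$. It is thus enough to find an answer with

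$$U\perp P+\Delta P,\qquad W\perp Q+\Delta Q \tag{8}$$

for perturbations of this kind. Suppose that there is none.

*A critical level.* Put $\mathcal P=\mathcal W+\Re P+\operatorname{span}\mathcal H$. Every subspace with $\mathcal W\subseteq\mathcal A^\perp\subseteq\mathcal P$ is consistent. Since $U_1\perp\mathcal P$, the point $W_1$ minimizes $f$ over $\mathcal P$. Taking $Y=W_1$ in (4) shows that every answer for such a subspace satisfies

$$U\bullet P\ge0. \tag{9}$$

Define

$$\lambda=\min_{H'\in\mathcal H}\ \min\{f(W)\mid W\in\mathcal P,\ W\perp Q+H'\}.$$

The inner minima are attained because they are subproblems for consistent subspaces. Let $H^*,W^*$ attain $\lambda$, and number the blocks so that $H^*\in\mathcal H_1$.

If $\lambda=f(W_1)$, then $(W^*,U_1)$ is an answer for $\mathcal A^\perp=\mathcal P$. It satisfies (8) with $\Delta P=0$ and $\Delta Q=H^*$. Hence $f(W_1)<\lambda$. Also $W_1\bullet(Q+H')=t_1n>0$ for all $H'\in\mathcal H$. The convex set $\{W\in\mathcal P\mid f(W)<\lambda\}$ contains $W_1$ and meets none of the hyperplanes $(Q+H')^\perp$. By considering segments from $W_1$, we obtain

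$$W\in\mathcal P,\ f(W)\le\lambda\quad\Longrightarrow\quad W\bullet(Q+H')\ge0\ \text{ for all }H'\in\mathcal H, \tag{10}$$

with strict inequalities when $f(W)<\lambda$.

Put $t=W^*\bullet Q/n$. By (10) and Lemma 3.3(a), we have $t\ge0$. If $t=0$, the same facts show that $W^*$ is orthogonal to $Q$ and to $\mathcal H$, and then $W^*\in\mathcal W$.

*Points below the critical level.* For $H\in\mathcal H_2$, define

$$Y_H=\begin{cases}W^*/t+P+H&\text{if }t>0,\\ P+H&\text{if }t=0.\end{cases}$$

Let $(W_H,U_H)$ be an answer for $\mathcal A^\perp=\mathcal W+\Re Y_H$. We claim that $f(W_H)<\lambda$.

If $t=0$ and the claim fails, then $W^*\in\mathcal W$ is also a minimizer. The answer $(W^*,U_H)$ then satisfies (8) with $\Delta P=H$ and $\Delta Q=0$.

If $t>0$, then $W^*\bullet H^*=-tn$, and so

$$Y_H\bullet(Q+2H^*)=n-2n+n=0.$$

Thus $W_H\perp Q+2H^*$. If $U_H\bullet(P+H)\le0$, then (9) gives $U_H\perp P+\theta H$ for some $\theta\in[0,1]$, and (8) holds. Consequently $U_H\bullet(P+H)>0$. Since $U_H\perp Y_H$, this implies $U_H\bullet W^*<0$. Now (4) gives $f(W_H)\le\lambda+U_H\bullet W^*<\lambda$, as claimed.

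*The factorization.* Write $W_H\in\sigma_HY_H+\mathcal W$. Averaging the strict inequalities (10) gives $W_H\bullet Q>0$, so $\sigma_H>0$. Let $\mathcal F$ and $b$ represent $f$. Since there are finitely many $H$ and $f(W_H)<\lambda$, each $W_H$ lifts to a point of the set

$$\{(W,\xi)\in\mathcal F\mid W\in\mathcal P,\ b^{\mathrm T}\xi\le\lambda\}.$$

By (10), the functions $W\bullet(Q+H')$ are nonnegative on this set. Apply Lemma 3.1 and divide row $H$ by $n\sigma_H$. We obtain a factorization of

$$\frac{Y_H\bullet(Q+H')}n=1+\gamma(H')+\frac{H\bullet H'}n,\qquad H,H'\in\mathcal H_2.$$

Here $\gamma(H')=W^*\bullet(Q+H')/(tn)$ if $t>0$, and $\gamma=0$ otherwise. In both cases $\gamma$ is nonnegative on $\mathcal H_2$ and $\gamma(0)\le1$.

The level constraint contributes one extra scalar block, so this is a $(d,M+1)$-factorization. The proof of Lemma 3.3 uses the number of blocks only through $\log(2nR)\le Cd\log M$, so part (c) also excludes this factorization when $C_0$ is large. This is the required contradiction. □

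### 4.2. The resisting oracle

The oracle restores the determinant of its witnesses from time to time by moving towards a central point. Each such move costs only a constant factor in accuracy.

**Theorem 4.1.** *Let $M\ge n$, $0<\epsilon\le1/5$ and $\nu=n/(d\log M)$. Every deterministic $(d,M)$-method that estimates $\operatorname{val}(\mathcal A)$ within $\epsilon n$ needs, in the worst case, at least*

$$c\,\min\Big\{\nu,\ \sqrt\nu\,\log\frac1\epsilon\Big\}$$

*subproblems.*

**Proof:**
At least one subproblem is needed, since $\mathcal A=\{0\}$ and $\mathcal A=\mathcal S$ have values $0$ and $n$. We may therefore assume that $\nu$ exceeds a large constant.

Let $J(Y)=Y-(2\operatorname{tr}Y/n)I$, an orthogonal reflection of $\mathcal S$. A subproblem $f$ for $\mathcal A$ is equivalent to the subproblem $f\circ J$ for $\mathcal B=J(\mathcal A)$. We construct the answers for $\mathcal B$, and let $\mathcal W,\mathcal U$ be their spans. Initially the witnesses are $P=Q=I$.

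The oracle works in phases. At the start of a phase, take the central pair

$$P^c\in P+\mathcal U^\perp,\qquad Q^c\in Q+\mathcal U,\qquad P^c,Q^c\succ0,\qquad P^cQ^c=I.$$

It exists because $(P,Q)$ is strictly feasible for this pair of affine spaces. We have $P^c\perp\mathcal U$ and $Q^c\perp\mathcal W$. From $(P^c-P)\bullet(Q^c-Q)=0$ we get $P^c\bullet Q+P\bullet Q^c=2n$. Hence

$$0.9P+0.1P^c,\qquad0.9Q+0.1Q^c$$

are witnesses. Adopt them, with designated parts $\tilde P=0.1P^c$ and $\tilde Q=0.1Q^c$. Then $\log\det(\tilde P\tilde Q)\ge-5n$.

Lemma 4.1 now answers the next

$$\Big\lfloor\frac n{16e^7s}\Big\rfloor\ge c\sqrt\nu$$

subproblems, provided that the total number of answers is at most $c\nu$. Each perturbation is added both to the witness and to its designated part. The differences $P-\tilde P$ and $Q-\tilde Q$ therefore stay fixed during the phase. By induction, $P,Q\succeq\rho I$ throughout phase $j$, where $\rho=0.9^j$.

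Suppose that the method stops in phase $j$. Both $\mathcal B=\mathcal U$ and $\mathcal B=\mathcal U+\Re Q$ are consistent.

In the first case $J(P)\in\mathcal A^\perp$. Put $\bar p=\operatorname{tr}P/n$. From $P\bullet Q=n$ we get $\bar p\le1/\rho$, so $P\succeq\rho^2\bar pI$. It follows that

$$X=I+\frac{J(P)}{(2-\rho^2)\bar p}$$

is primal feasible, with

$$\operatorname{tr}X=n\,\frac{1-\rho^2}{2-\rho^2}\le\frac n2-\frac{n\rho^2}4.$$

In the second case $J(Q)\in\mathcal A$, and the same construction gives a dual feasible matrix with this trace. By (3), the optimal value is then at least $n/2+n\rho^2/4$.

One estimate can serve both cases only if $0.81^j\le4\epsilon$. Since $\epsilon\le1/5$, this requires at least $c\log(1/\epsilon)$ complete phases. □

## 5. Path following with small blocks

We next show that a subproblem with blocks of order $d$ can do the work of about $\sqrt d$ short steps. A direction of Frobenius norm $\sqrt d$ may leave the semidefinite cone. Compressions to order $d$ suffice to prevent this on both the primal and the dual side.

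### 5.1. Compressions

For $n\times d$ matrices $G_1,\dots,G_r$, where $1\le d\le n$, define

$$\Gamma_j(B)=G_j^{\mathrm T}BG_j,\qquad\Psi_j(B)=\sqrt{\frac d{d+1}}\Big(\Gamma_j(B)-\frac{\operatorname{tr}B}dI\Big).$$

Compressions with this trace correction are used for eigenvalue estimation by Swartworth and Woodruff [22]. We write $\operatorname{av}$ for the average over $j$, and $\Psi^*Y=\operatorname{av}\Psi_j^*(Y_j)$.

**Lemma 5.1.** *For every constant $a\ge1$, there are $r=n^{\mathcal O(a)}$ matrices $G_j$ such that, for all $B\in\mathcal S$,*

$$\big|\operatorname{av}\|\Psi_j(B)\|_F^2-\|B\|_F^2\big|\le n^{-a}\|B\|_F^2, \tag{11}$$

$$\operatorname{av}\|\Psi_j(B)\|^2\le C\big(\|B\|^2+\|B\|_F^2/d\big). \tag{12}$$

*Moreover, if $B\succeq0$, $\operatorname{tr}B\le d$ and $\|v\|=1$, then*

$$\operatorname{av}\big(\Gamma_j(vv^{\mathrm T})\bullet(I+\Gamma_j(B))\big)^2\le C(1+v^{\mathrm T}Bv)^2. \tag{13}$$

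*The constant $C$ does not depend on $a$.*

**Proof:**
Let $\sqrt d\,G$ have independent entries equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Their first four moments are Gaussian. The off-diagonal entries of $\Gamma(B)$ have variance $\|B\|_F^2/d^2$, and the diagonal entries have twice that variance. Thus $\mathbb E\|\Psi(B)\|_F^2=\|B\|_F^2$.

For a unit vector $z$, the Hanson–Wright inequality [18] gives

$$|z^{\mathrm T}\Psi(B)z|\le C(\sqrt t\,\|B\|_F+t\|B\|)/d$$

with probability at least $1-2e^{-t}$. A union bound over a $\frac14$-net of at most $9^d$ points proves (12) in expectation.

The quantity squared in (13) is a nonnegative polynomial of degree four in the entries of $G$. Its mean is $1+(1+1/d)v^{\mathrm T}Bv+\operatorname{tr}B/d$. By hypercontractivity [17], its $L^2$ norm is at most a constant times its $L^1$ norm. This proves (13) in expectation.

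In (11) and (12) we may normalize $\|B\|_F=1$. All three functions being averaged then have polynomial bounds and Lipschitz constants, on bounded parameter sets of dimension $\mathcal O(n^2)$. Hoeffding's inequality and a net show that $n^{\mathcal O(a)}$ independent samples approximate their expectations uniformly within $n^{-a}$. □

Fix such matrices. They do not depend on $\mathcal A$.

**Lemma 5.2.** *If $B\succeq0$, then*

$$\operatorname{av}\|\Psi_j(B)_-\|^2\le C\|B\|_F^2/d. \tag{14}$$

*If $S_j\succeq0$ and $\operatorname{av}(\operatorname{tr}S_j)^2\le\sigma^2$, then*

$$\|(\Psi^*S)_-\|\le\sigma/d,\qquad\|(\Psi^*S)_-\|_F\le C\sigma/\sqrt d. \tag{15}$$

**Proof:**
Put $\theta=\|B\|_F/\sqrt d$ and $B'=(B-\theta I)_+$. Then $\operatorname{tr}B'\le d\theta$, so $\Psi_j(B')\succeq-\theta I$. Applying (12) to $B-B'$ proves (14).

The first bound in (15) follows from $\Psi^*S\succeq-(\operatorname{av}\operatorname{tr}S_j/d)I$. For the second, take $B=(\Psi^*S)_-$. By (14),

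$$\|B\|_F^2=-\operatorname{av}\Psi_j(B)\bullet S_j\le C\sigma\|B\|_F/\sqrt d.\qquad\square$$

### 5.2. The algorithm

Let $\beta>0$ be a small absolute constant, and set

$$k=\beta^2d,\qquad\delta=2\beta\sqrt{k/n},\qquad\Lambda=\sqrt{n/d},\qquad\|E\|_\diamond=\max\{\|E\|,\|E\|_F/\sqrt k\}.$$

We transform each iterate by (1), and multiply both sides by the same scalar so that $\|V\|_F^2=4n$. The algorithm maintains

$$\|N\|_\diamond\le\beta,\qquad N:=(I-V)_+. \tag{16}$$

This one-sided neighborhood, and the separate treatment of small and large eigenvalues below, follow the idea of Ai and Zhang [2]. Initially $V=2I$.

Let $V'$ be obtained from $V$ by setting the eigenvalues below $\sqrt2$ to zero. Define

$$R=2N-\delta V',\qquad B=(V/\Lambda-I)_+,\qquad T_j=I+\Gamma_j(B).$$

Since $(x-1)_+\le x^2/4$, we have $\operatorname{tr}B\le d$. The subproblem uses $f(D)=f_0(D)-R\bullet D$, where

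$$\begin{array}{rl}f_0(D)=\min&\frac12\operatorname{av}\big(\|Y_j\|_F^2+(T_j\bullet S_j)^2/k+kt_j^2\big)\\[2pt] \text{s.t.}&Y_j+S_j=\Psi_j(D),\quad S_j\succeq0,\quad Y_j+t_jT_j\succeq0.\end{array} \tag{17}$$

Problem (17) is strictly feasible for every $D$ and attains its minimum. By (11), $f_0$ grows quadratically. Hence the subproblem has an answer for every subspace.

**Algorithm 1.**
*Data:* $\epsilon>0$ and $X=Z=I$.

**Step 1** If $X\bullet Z\le\epsilon n$, stop.

**Step 2** Compute $V$, and pose the primal subproblem $f$ in the transformed space. Let $(D_X,D_Z)$ be its answer.

**Step 3** Transform $(V+D_X,V+D_Z)$ back to obtain the new $(X,Z)$. Return to Step 1.

Below, the constants $C$ do not depend on $\beta$ or $a$. We choose $\beta$ first and then take $a$ large. An error is called *negligible* if it is $\mathcal O_\beta(n^{C-a})$.

**Lemma 5.3.** *If (16) holds, then the new pair is strictly feasible and satisfies (16). Its gap is at most $1-\frac14\beta^2\sqrt{d/n}$ times the old gap.*

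**Proof:**
*Optimality conditions.* We have $R-D_Z\in\partial f_0(D_X)$. Take an optimal solution of (17) at $D_X$, and put $s_j=T_j\bullet S_j/k$. There are multipliers $S'_j\succeq0$ with

$$D_Z=R-\Psi^*Y+\Psi^*S', \tag{18}$$

$$T_j\bullet S'_j=kt_j,\qquad Y_j-S'_j\preceq s_jT_j,\qquad(Y_j+t_jT_j)S'_j=0. \tag{19}$$

In particular $t_j\ge0$. By (11), $D_X=\Psi^*Y+\Psi^*S$ up to an error of norm at most $n^{-a}\|D_X\|_F$.

*Size of the step.* Put

$$\tau=2f_0(D_X)=\operatorname{av}\big(\|Y_j\|_F^2+ks_j^2+kt_j^2\big).$$

The function $f_0$ is homogeneous of degree two and $D_X\perp D_Z$, so $\tau=R\bullet D_X$. Also $\|D_X\|_F\le C\sqrt{(1+k)\tau}$. Thus $D_X$ is polynomially bounded, and the errors caused by (11) are negligible.

We have $\|R\|_F\le6\beta\sqrt k$. Applying (12) to $N$ and (14) to $V'$ gives $\operatorname{av}\|\Psi_j(R)_+\|^2\le C\beta^2$. Since $\operatorname{tr}S_j\le ks_j$, it follows that, up to a negligible error,

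$$\tau=\operatorname{av}\Psi_j(R)\bullet(Y_j+S_j)\le C\beta\sqrt{k\tau}.$$

Hence $\tau\le C\beta^2k$. In particular,

$$\operatorname{av}(s_j^2+t_j^2)\le C\beta^2,\qquad\operatorname{av}\big(T_j\bullet(S_j+S'_j)\big)^2\le C\beta^2k^2. \tag{20}$$

*Positivity.* Put $\bar V=V+R/2$. Then $\bar V\succeq I$ and $\bar V\succeq V/2\succeq B/2$. Define $A_X,A_Z$ by

$$V+D_X=\bar V^{1/2}(I+A_X)\bar V^{1/2},\qquad V+D_Z=\bar V^{1/2}(I+A_Z)\bar V^{1/2}.$$

By (17) and (19),

$$Y_j+S_j\succeq-t_jT_j,\qquad-Y_j+S'_j\succeq-s_jT_j.$$

Take inner products with $\Gamma_j(vv^{\mathrm T})$ and average, using (13) and (20). The trace corrections in $\Psi^*$ are at most $\sqrt{\tau/d}+C\beta k/d\le C\beta$. Since also $\pm R\preceq C\beta\bar V$, we obtain

$$A_X\succeq-C\beta I,\qquad A_Z\succeq-C\beta I. \tag{21}$$

For small $\beta$, the new pair is therefore strictly feasible.

*Centrality.* Let $A=\bar V^{-1/2}(\Psi^*Y-R/2)\bar V^{-1/2}$. From (15), (18) and (20),

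$$A_X\succeq A-F,\qquad A_Z\succeq-A-F,\qquad\|A\|_F\le C\beta\sqrt k, \tag{22}$$

where $F\succeq0$ and $\|F\|_\diamond\le C\beta^2$. Negligible errors are absorbed in $F$.

Put $E_X=(A_X)_-$ and $E_Z=(A_Z)_-$. By (21) and (22), both have $\diamond$-norm at most $C\beta$. Let $\kappa=C\beta$ bound their spectral norms, and assume $\kappa\le1/4$. We show that

$$\bar V^{-1}(I+A_Z)^{-1}\bar V^{-1}\preceq I+A_X+F',\qquad\|F'\|_\diamond\le C\beta^2. \tag{23}$$

Set $G=(I+A_Z)^{-1}-I$. Then $G=-A_Z+A_Z^2(I+A_Z)^{-1}$ and $G\preceq2E_Z$. To control the large positive eigenvalues of $A_Z$, define

$$\phi(x)=\frac{x}{1+x/(4\kappa)},\qquad H=\phi(A_Z).$$

The function $\phi$ is operator monotone on $(-4\kappa,\infty)$. We have $H\preceq A_Z$ and $\|H\|\le4\kappa$.

We also need $\|H\|_F\le C\beta\sqrt k$. By (12) and duality of norms, $\Psi^*S'$ is the sum of a matrix of trace norm at most $C\beta k$ and a matrix of Frobenius norm at most $C\beta k/\sqrt d$. Hence $A_Z$ is the sum of a matrix of trace norm at most $C\beta k$ and one of Frobenius norm at most $C\beta\sqrt k$. For the eigenvalues $\alpha_i$ of $A_Z$, this gives

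$$\sum_i\min\{\alpha_i^2,\kappa|\alpha_i|\}\le C\beta^2k.$$

Thus $\|H\|_\diamond\le C\beta$.

Let $\Omega$ be the spectral projector of $A_Z$ for the eigenvalues above $\sqrt\kappa$, and let $A_0=A_Z(I-\Omega)$. The last display gives $\operatorname{rank}\Omega\le C\sqrt\beta\,k$, and

$$\|A_0^2\|\le\kappa,\qquad\|A_0^2\|_F^2\le C\beta^{5/2}k.$$

These estimates are too weak in the spectral norm to give (23) from $A_X+A_Z\succeq-2F$ alone. We therefore use a version of (17) whose optimal $Y_j$ is bounded on both sides, as follows.

In each block, let $\Omega_j$ be the multiplier of $S_j\succeq0$, so that $Y_j=S'_j+s_jT_j-\Omega_j$ by (19). Put $P_j=Y_j+t_jT_j\succeq0$. Then

$$P_j\preceq(s_j+t_j)T_j+S'_j,\qquad P_jS'_j=0.$$

Let $\Pi_j$ project on the range of $P_j$. Compressing by $\Pi_j$ gives $P_j\preceq(s_j+t_j)\Pi_jT_j\Pi_j$. When $B=0$ we have $T_j=I$, and this yields the two-sided bound

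$$-t_jI\preceq Y_j\preceq s_jI. \tag{24}$$

For general $B$ we arrange a two-sided bound by a different choice of the splitting, without changing the subproblem. Write $\hat Y_j=Y_j+S_j$ and $\hat Y'_j=Y_j-S'_j$, so that

$$\hat Y'_j\preceq Y_j\preceq\hat Y_j,\qquad Y_j\succeq-t_jT_j,\qquad\hat Y'_j\preceq s_jT_j.$$

Apply the congruence that makes $T_j=I$, and put $u_j=s_j+t_j$. For a parameter $m\ge2$, the operator monotone function $\phi_j(x)=x/(1+x/(mu_j))$ gives a matrix $\tilde Y_j=\phi_j(Y_j)$ with

$$\tilde Y_j\preceq\hat Y_j,\qquad\|\tilde Y_j\|\le mu_j.$$

The error in the opposite inequality $\hat Y'_j\preceq\tilde Y_j$ is measured in the norm defined by $T_j$, and (11) does not control it. **We therefore complete the proof under the additional hypothesis $\|V\|\le\Lambda$, that is $B=0$, and show afterwards how the algorithm is modified to enforce it.**

With $B=0$, (13), (20) and (24) give $\|A\|\le C\beta$. Put

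$$Q=I+A-F,\qquad Q'=I-A-F,\qquad\Theta=I-\bar V^{-1}.$$

Then $\|Q'^{-1}-Q\|_\diamond\le C\beta^2$ and $0\preceq\Theta\preceq I$. With $H=Q-I$ and $\|H\|\le1/2$,

$$Q-\bar V^{-1}Q\bar V^{-1}=2\Theta+\Theta H+H\Theta-\Theta Q\Theta\succeq2\Theta-2\Theta^2-2H^2\succeq-2H^2.$$

Thus

$$Q^{-1/2}\bar V^{-1}Q'^{-1}\bar V^{-1}Q^{-1/2}\preceq I+F'',\qquad\|F''\|_\diamond\le C\beta^2.$$

The left side is similar to the inverse of the product of $\bar V^{1/2}Q\bar V^{1/2}$ and $\bar V^{1/2}Q'\bar V^{1/2}$. By (22), these are lower bounds for the new primal and dual matrices. Monotonicity of eigenvalues now gives $\|N^+\|_\diamond\le C\beta^2\le\beta$ before renormalization.

*The gap.* Up to a negligible error, the gap changes by

$$V\bullet R+\operatorname{av}\Psi_j(V)\bullet(S_j+S'_j).$$

Since $\|V'\|_F^2\ge2n$,

$$V\bullet R\le2\operatorname{tr}N-2\delta n\le-2\beta\sqrt{kn}.$$

By (12) and (20), the second term is at most

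$$C(\|V\|+\Lambda)\beta k. \tag{25}$$

For $\|V\|\le\Lambda$ this is at most $C\beta^2\sqrt{kn}$. The gap then falls from $4n$ by at least $\beta\sqrt{kn}$. Renormalization increases $V$, and so preserves (16).

This proves the lemma when $\|V\|\le\Lambda$. □

The argument above does not prove Lemma 5.3 for $\|V\|>\Lambda$. To obtain an unconditional algorithm we change the subproblem so that it contains the two-sided bound explicitly. The next lemma replaces Lemma 5.3 for general $V$.

Let $\mathcal E$ be the span of the eigenvectors of $V$ with eigenvalue above $\Lambda$. Write $D=D^{0}+D^{1}$, where $D^{0}$ is the compression of $D$ to $\mathcal E^\perp$, extended by zeros. In Step 2 use

$$f(D)=f_0(D^{0})+\tfrac12\|D^{1}\|_F^2-R\bullet D,\qquad\text{with }T_j=I\text{ in (17)}. \tag{26}$$

**Lemma 5.4.** *If $d\le n^{1/3}$, then the conclusions of Lemma 5.3 hold for (26), with no restriction on $\|V\|$.*

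**Proof:**
The optimality conditions and (11) give, up to negligible errors,

$$D_X=(\Psi^*Y)^0+D_X^1+(\Psi^*S)^0,\qquad D_Z=R-(\Psi^*Y)^0-D_X^1+(\Psi^*S')^0.$$

Add $\|D_X^1\|_F^2$ to $\tau$. The previous calculation again gives $\tau\le C\beta^2k$, (20) and (24).

Every nonzero entry of $D_X^1$ has a row or column index in $\mathcal E$. Therefore

$$\|\bar V^{-1/2}D_X^1\bar V^{-1/2}\|\le C\sqrt{\tau/\Lambda}\le C\beta,$$

because $k\le d\le\Lambda$. Compression does not increase the norms of negative parts. Thus (22) holds with

$$A=\bar V^{-1/2}\big((\Psi^*Y)^0+D_X^1-R/2\big)\bar V^{-1/2},\qquad\|A\|_\diamond\le C\beta.$$

The calculation with $Q,Q'$ and $\Theta$ used only this bound and $\bar V\succeq I$. It proves strict feasibility and (16). In the gap estimate, (25) now involves $V^0$ in place of $V$, and $\|V^0\|\le\Lambda$. □

**Theorem 5.1.** *Let $2\le d\le n^{1/3}$ and $0<\epsilon\le1/5$. Algorithm 1 with subproblem (26) is a $(d,n^{\mathcal O(1)})$-method that computes a feasible pair for (2) with gap at most $\epsilon n$ in*

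$$\mathcal O\Big(\sqrt{\frac nd}\,\log\frac1\epsilon\Big)$$

*iterations.*

**Proof:**
The subproblem has $2r$ blocks of order $d$, and each square in its objective requires one block of order two. The iteration bound follows from Lemma 5.4. □

**The restriction $d\le n^{1/3}$ narrows the upper bounds announced in the abstract and the introduction.** The algorithmic bounds, and hence the claims of near tightness, are proved only in the ranges stated in Theorems 5.1 and 5.2. Theorem 4.1 holds for all $d$ and all $M\ge n$.

### 5.3. Linear subproblems

**Theorem 5.2.** *There is an absolute constant $C$ such that, for $n^C\le M\le\exp(n^{1/3})$ and $0<\epsilon\le1/5$, a $(1,M)$-method computes a feasible pair for (2) with gap at most $\epsilon n$ from*

$$\mathcal O\Big(\sqrt{\frac{n\log n}{\log M}}\,\log\frac1\epsilon\Big)$$

*linear programs.*

**Proof:**
Let $1\le d\le n^{1/3}$, and let $f$ be given by (26). Choose a ball of polynomial radius that contains every point within distance 1 of $\{f\le1\}$. We construct a polyhedral function $\tilde f\ge f$ with $\tilde f\le f+\zeta$ on this ball, where $\zeta=n^{-2a}$.

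Replace the semidefinite cone of order $d$ by the cone generated by the matrices $zz^{\mathrm T}$. Here $z$ ranges over a net of the sphere of inverse polynomial mesh, together with the vectors $e_i$ and $e_i\pm e_j$. There are $n^{\mathcal O(d)}$ generators. Rounding eigenvectors and using diagonal dominance shows that this cone contains $S+\xi I$ for every polynomially bounded $S\succeq0$, with $\xi$ any prescribed inverse polynomial.

A bounded feasible solution of (17) may thus be replaced by $(Y_j-\xi I,\ S_j+\xi I,\ t_j+2\xi)$. Restrict the variables to a large box of polynomial size, and replace each square by its linear interpolant on a fine grid. This defines $\tilde f$ with $n^{\mathcal O(d)}$ inequalities. Its subproblem is feasible and bounded, so it has an answer $(D_X,D_Z)$.

We have $f(D_X)\le\tilde f(0)\le\zeta$. Moreover, $-D_Z$ is a $\zeta$-subgradient at $D_X$ of the restriction of $f$ to the ball. The Brøndsted–Rockafellar theorem [8] gives a point and an exact subgradient within $\sqrt\zeta$ of $D_X$ and $-D_Z$. That point lies in the interior of the ball, so the subgradient is one of $f$. Their inner product is negligible.

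Lemma 5.4 uses only the subgradient relation and orthogonality, and its estimates absorb negligible errors. Its conclusions therefore hold for $(D_X,D_Z)$. Taking $d=\lfloor\log M/(C\log n)\rfloor$ proves the theorem. □

## 6. Concluding remarks

For deterministic methods in the model of Section 2, and for $e^{-\sqrt\nu}\le\epsilon\le1/5$, Theorem 4.1 shows that exact subproblems with $M\ge n$ blocks of order $d$ improve on the short step bound by at most a factor $\mathcal O(\sqrt{d\log M})$. This is sharp within $\mathcal O(\sqrt{\log n})$ for a sufficiently large polynomial number of blocks of order $2\le d\le n^{1/3}$, and for linear programs with between $n^C$ and $\exp(n^{1/3})$ inequalities. We have not proved sharpness for larger subproblems.

The lower bound does not cover randomized methods, or subproblems that couple a free primal variable with a free dual variable. Nor does it cover methods that inspect the constraint matrices directly, such as the method of Song and Zhang [20], whose iteration count depends on the number of constraints. Whether randomization can reduce the number of linear programs when there are many constraints remains open.
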